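\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{The Optimal Collusion Exponent for Approximately Sybil-Proof\\
Information Propagation with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well a sponsor with a fixed budget can resist both Sybil attacks and collusion when she rewards contributions on a directed social network. We use the model of Zheng, Ge, Li and Zhao, who raised this question, and consider anonymous mechanisms that are individually rational, incentive compatible and asymptotically budget balanced. Suppose that fake identities, placed below or beside an agent, multiply her reward by at most $\gamma$. For every $\gamma>1$ we find an explicit $\rho>1$ such that, on some acyclic network with $n$ agents, two adjacent agents can multiply their joint reward by $\Omega(\rho^n)$. They only need to report the work of one under the name of the other. For $\gamma=1$ their gain is unbounded on three agents. For every $\gamma>1$ we also construct such a mechanism in which no coalition gains more than a factor $O(n^2\rho^n)$ by pooling contributions, withholding invitations and creating fake identities. Hence the base $\rho$ is optimal. For example, $\rho=2^{1/4}$ when $\gamma=2$.
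\end{abstract}

\section{Introduction}
A sponsor who needs pictures labeled or questionnaires answered can reach more workers by rewarding participants for inviting their friends. Zheng et al.~\cite{zheng} modeled this situation with a fixed budget and a divisible contribution capacity for each agent. Their Propagation Reward Distribution Mechanism (PRDM) passes a fraction $\beta$ of an invitee's earnings to her inviters. It is incentive compatible and asymptotically budget balanced. Under a majority assumption, which bounds the attacker's capacity, they showed that a Sybil attack gains at most a factor $1/(1-\beta)$.

Capacities help against Sybil attacks because fake identities must share the work of one person. They also make collusion easy, because one person can hand her finished work to another. Zheng et al.\ closed by asking about the trade-offs among Sybil attacks, collusion and incentives. One might hope to keep both kinds of gain below a constant. We show that this is impossible, and we determine the best possible growth rate of the gain from collusion.

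Our results concern anonymous, individually rational and incentive compatible mechanisms that never exceed the budget and are asymptotically budget balanced. For a Sybil ratio $\gamma>1$, define
\begin{equation}\label{eq:constants}
q=1-\frac1\gamma,\qquad
\lambda=\max_{k\in\{2,3,\ldots\}}\Big(\frac k\gamma\Big)^{1/(k-1)},\qquad
\frac1{\ln\rho}=\frac1{\ln\lambda}+\frac1{\ln(1/q)}.
\end{equation}
We prove the following, with hidden constants that depend only on $\gamma$.
\begin{itemize}
\item For every $\gamma$-Sybil-proof mechanism there is an acyclic network with $n$ agents on which two adjacent agents receive an $O(\rho^{-n})$ fraction of the budget. By moving contribution from one to the other, they obtain almost a $1/\gamma$ fraction. Under exact Sybil-proofness they go from almost nothing to almost everything, already with three agents. These networks are not trees, and their contributions are not restricted to a bounded range.
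\item We construct a budget balanced $\gamma$-Sybil-proof mechanism for all directed networks with collusion ratio $O(n^2\rho^n)$. This bound covers coalitions of any size that pool contributions, withhold invitations and create fake identities. So the optimal collusion ratio is $\rho^{\,n+O(\log n)}$.
\item As a complement, we show that the ratio $1/(1-\beta)$ of PRDM holds without the majority assumption. No mechanism that guarantees the same bonus for an invitation has a smaller ratio.
\end{itemize}

\textbf{Related work.} Shi et al.~\cite{shi} introduced information propagation with budgets, without Sybil attacks. Douceur and Moscibroda~\cite{lottery} and Lv and Moscibroda~\cite{lv} designed Sybil-proof rewards for divisible contributions on trees. Ju~\cite{ju} characterized the division rules that are exactly immune to reallocation within connected coalitions of a fixed undirected network. Zhang et al.~\cite{pdm} treated Sybil attacks and collusion in diffusion auctions, where agents also make payments.

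The closest quantitative results concern a single winning path, without capacities. There, Nath et al.~\cite{nath} showed that exact Sybil-proofness, exact collusion-proofness and positive rewards are incompatible, but that any Sybil ratio $\gamma>1$ removes the conflict. Zhang, Zhang and Zhao~\cite{zzz} gave Sybil-proof path mechanisms in which pairs gain nothing and larger coalitions gain a factor at most exponential in the coalition size. Zhang and Tang~\cite{zt} relaxed both properties. With capacities on general networks, we find that no constant Sybil ratio removes the conflict and that a pair already gains exponentially.

Several of our tools have earlier sources. Copying a whole graph, as in Lemma~\ref{lem:copy}, is the argument of Cheng and Friedman~\cite{cheng}. Lemma~\ref{lem:twins} adapts the halving argument of Mazorra and Della Penna~\cite{mazorra} to approximate Sybil-proofness. Our mechanism uses geometric rewards, as in~\cite{nath}, and lets an inviter's peers pay for her invitees, as in~\cite{shi}. It computes an agent's payment from the instance without her, as in redistribution mechanisms~\cite{cavallo}.

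Section~\ref{sec:model} sets up the model. Section~\ref{sec:mech} presents the mechanism with an example, and Section~\ref{sec:prop} proves its properties. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:disc} returns to PRDM, and Section~\ref{sec:concl} lists what remains open.

\section{The Model}\label{sec:model}
We state the model of~\cite{zheng} in terms of active networks. A \emph{network} $H$ is a finite directed graph on a sponsor $s$ and a nonempty set $N$ of agents, all reachable from $s$. Agent $i$ invites a set $n_i\subseteq N$ of children and contributes $c_i>0$. We write $c(S)=\sum_{i\in S}c_i$. The \emph{depth} of an agent is her distance from $s$, and layer $l_k$ consists of the agents of depth $k$. Agents outside $l_1$ are called \emph{deep}.

\begin{definition}
A \textbf{mechanism} assigns rewards $r_i(H)\ge0$ with $\sum_i r_i(H)\le B$ to the agents of every network $H$. It is anonymous: renaming the agents permutes the rewards accordingly.
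\end{definition}

Individual rationality is thus part of the definition. We normalize $B=1$ and write $r_S=\sum_{i\in S}r_i$. A randomized mechanism is identified with its expected rewards.

\begin{definition}
A mechanism is \textbf{budget balanced} (BB) if $r_N(H)=1$ for every $H$. It is \textbf{asymptotically budget balanced} (ABB) if, on every fixed graph, $r_N(H)\to1$ as $c(N)\to\infty$.
\end{definition}

One definition covers misreports, Sybil attacks and collusion. In it, $H$ is the network formed when the members of $S$ are truthful and the other agents make arbitrary fixed reports.

\begin{definition}\label{def:dev}
In a \textbf{deviation} by a nonempty set $S\subseteq N$, the members control a finite set $\nu\supseteq S$ of identities. The identities in $\nu\setminus S$ are new and are called fake. The following conditions hold.
\begin{itemize}
\item The identities report positive contributions with total at most $c(S)$.
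\item Each identity invites a subset of $\nu\cup\bigcup_{i\in S}n_i$.
\item Each outside vertex, including $s$, keeps its edges and any contribution it has. If it invites a member of $S$, the coalition may extend this invitation to any of the fake identities.
\end{itemize}
Deleting the unreachable vertices gives a network $H'$, in which the coalition receives $r_\nu(H')$.
\end{definition}

For $|S|=1$, this includes the Sybil attacks of~\cite{zheng} with fake identities below the attacker, and their parallel attacks with fake identities beside her. It allows both placements in one attack. As in~\cite{zheng}, an invited agent contributes a positive amount, so a member leaves the network only if she becomes unreachable.

\begin{definition}
A mechanism is \textbf{incentive compatible} (IC) if $r_i(H')\le r_i(H)$ for every deviation by a single agent $i$ without fake identities. It is \textbf{$\gamma$-Sybil-proof} ($\gamma$-SP) if $r_\nu(H')\le\gamma\,r_i(H)$ for every deviation by a single agent $i$.
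\end{definition}

\begin{definition}
The \textbf{collusion ratio} $\kappa(n)$ is the least $\kappa$ such that $r_\nu(H')\le\kappa\,r_S(H)$ for every network $H$ with at most $n$ agents and every deviation by any set $S$. It is $\infty$ if no such $\kappa$ exists.
\end{definition}

Our lower bound needs only a very simple deviation. In a \emph{transfer} along an edge $(j,z)$, part of the contribution of $j$ is reported by $z$, and the graph is unchanged.

We record some facts about the constants in~\eqref{eq:constants}. The terms $(k/\gamma)^{1/(k-1)}$ exceed $1$ for $k>\gamma$ and tend to $1$. So the maximum is attained at some integer $t$, and $\lambda>1$. With $\alpha=\ln\rho/\ln\lambda\in(0,1)$ we have
\begin{equation}\label{eq:facts}
k\lambda^{-(k-1)}\le\gamma\ \text{ for all integers }k\ge1,\qquad
t\lambda^{-(t-1)}=\gamma,\qquad
\lambda^{\alpha}=q^{-(1-\alpha)}=\rho .
\end{equation}
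For $\gamma=2$ we get $t=4$, $\lambda=2^{1/3}$ and $\rho=2^{1/4}$. In general, the inequality $\ln u\le u/e$ and the choice $k=\lceil e\gamma\rceil$ give $e(\gamma-1)\le1/\ln\lambda\le e\gamma$. Since $\gamma-1\le1/\ln(1/q)\le\gamma$, it follows that
\[
(e+1)(\gamma-1)\le\frac1{\ln\rho}\le(e+1)\gamma .
\]

\section{Race Reward Distribution Mechanism}\label{sec:mech}
This section presents the \emph{Race Reward Distribution Mechanism} (RRDM) for a given $\gamma>1$. In the race phase, two first-layer agents win most of the budget. In the payment phase, each winner pays the deep agents who are reachable without her. The parameters are
\[
\theta=\frac q4,\qquad \eta=\frac{\gamma-1}{\gamma+2}\,\theta,\qquad
h(a)=\frac{\lambda^{-a}}{a},\qquad f(a)=\frac{h(a)}{a+1}.
\]

The \emph{rank} of a deep agent $j$ in a network $K$ is the number of other deep agents whose depth is at most hers. Her \emph{share} is $g_j(K)=q^{\mathrm{rank}}/\gamma$. We set $g_j(K)=0$ if $j$ is not in $K$, and write $g_S=\sum_{j\in S}g_j$. The $k$-th deep agent in order of depth has rank at least $k-1$, and $\sum_{k\ge1}q^{k-1}=\gamma$. Hence the shares sum to at most $1$.

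For $w\in l_1$, let $H-w$ be the network left after deleting $w$ and all agents who then become unreachable. Algorithm~\ref{alg} gives the mechanism.

\begin{algorithm}[ht]
\caption{Race Reward Distribution Mechanism}\label{alg}
\KwIn{a network $H$ with $a=|l_1|$}
If $a=1$, give the whole budget to the first-layer agent and stop\;
\textbf{Race phase:} give each agent $i\in N$ an independent exponential clock $X_i$ of rate $c_i$\;
Let $w_1,w_2\in l_1$ have the smallest and second smallest clocks in $l_1$, and let $\tau=X_{w_2}$\;
Set $R_i=\theta h(a)$ for $i\in l_1$, and $R_j=0$ for deep $j$\;
Add $1-\theta-\theta a\,h(a)$ to $R_{w_1}$, and add $\theta$ to $R_{w_2}$\;
\textbf{Payment phase:} for deep $j$, let $\sigma_j=1$ if $X_j<\tau$, and $\sigma_j=f(a)$ otherwise\;
\For{$k=1,2$ and each deep agent $j$}{
move $\eta\,\sigma_j\,g_j(H-w_k)$ from $R_{w_k}$ to $R_j$\;}
\KwOut{the rewards $r_i=\mathbb E[R_i]$}
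\end{algorithm}

Ties between clocks have probability zero and are ignored. The output is deterministic. For distinct $u,v\in l_1$ and a deep agent $j$,
\[
\Pr[w_1=u,\ w_2=v,\ X_j>\tau]=\frac{c_u}{c(l_1)+c_j}\cdot\frac{c_v}{c(l_1)-c_u+c_j},
\]
and replacing $c_j$ by $0$ gives $\Pr[w_1=u,\ w_2=v]$. So the rewards can be computed with polynomially many arithmetic operations.

\subsection{An Example of RRDM}
Let $l_1=\{1,2,3\}$, with further edges $(1,4)$, $(2,5)$, $(3,5)$ and $(5,6)$. Take $\gamma=2$, so that $\theta=1/8$, $\eta=1/32$, $h(3)=1/6$ and $f(3)=1/24$. Divide the budget into $6144$ units, and suppose that the three smallest clocks are $X_1<X_5<X_2$.
\begin{itemize}
\item \textbf{Step 1:} Each first-layer agent receives $128$. The winners $w_1=1$ and $w_2=2$ receive a further $4992$ and $768$. We have $\sigma_5=1$ and $\sigma_4=\sigma_6=1/24$.
\item \textbf{Step 2:} In $H-1$, agents $5,6$ have ranks $0,1$. Agent $1$ pays them $96$ and $2$.
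\item \textbf{Step 3:} In $H-2$, agents $4,5,6$ have ranks $1,1,2$. Agent $2$ pays them $2$, $48$ and $1$.
\end{itemize}
This outcome gives $R=(5022,845,128,2,144,3)$. RRDM pays the average over all outcomes of the clocks.

\section{Properties of RRDM}\label{sec:prop}
We first treat the budget and incentive compatibility, and then Sybil attacks and collusion.

If $a=1$, a coalition that contains the first-layer agent already has the whole budget. Any other coalition cannot change the first layer and always receives zero. All theorems of this section are immediate in that case, so the proofs assume $a\ge2$.

\begin{theorem}\label{thm:bb}
RRDM is individually rational and budget balanced.
\end{theorem}
\begin{proof}
The race phase distributes exactly $1$, and the payment phase only moves money. Each winner pays at most $\eta<\theta$. Since $a\,h(a)\le1$ and $4\theta=q<1$,
\begin{equation}\label{eq:prizes}
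R_{w_1}-\theta h(a)\ge1-3\theta\ge\max\{\theta,1/\gamma\},\qquad
\theta-\eta\le R_{w_2}-\theta h(a)\le\theta .
\end{equation}
No other agent pays anything, so every $R_i$ is nonnegative.
\end{proof}

\begin{theorem}\label{thm:ic}
RRDM is incentive compatible.
\end{theorem}
\begin{proof}
Reporting $c_i'\le c_i$ amounts to multiplying $X_i$ by $c_i/c_i'\ge1$. It therefore suffices to show that $R_i$ does not depend on the invitations of $i$ and is nonincreasing in $X_i$.

\textbf{Part 1:} $i$ is deep. She affects neither $a$, nor the winners, nor $\tau$. In $H-w_k$, her invitations affect neither her own depth nor the set of agents whose depth is at most hers. So her shares are fixed, and $\sigma_i$ is nonincreasing in $X_i$.

\textbf{Part 2:} $i\in l_1$. Her invitations affect neither the race phase in $l_1$ nor the network $H-i$, so they do not affect $R_i$. Now let $X_i$ increase. While $i=w_1$, the value $R_i$ is constant. While $i=w_2$, the threshold $\tau=X_i$ increases, so her payments can only increase. After that, $R_i=\theta h(a)$. By~\eqref{eq:prizes}, $R_i$ does not rise at either change of role.
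\end{proof}

To handle fake identities we need two lemmas. The first bounds what can be collected through the small payments $h$ and $f$, and the second bounds the shares.

\begin{lemma}\label{lem:floor}
For all integers $m\ge1$ and $p\ge0$,
\[
(m+p)\,\theta h(a+p)+2\eta f(a+p)\le\gamma m\,\theta h(a).
\]
\end{lemma}
\begin{proof}
Since $h$ is decreasing, it suffices to treat $m=1$. We have $2\eta f(a+p)\le(\gamma-1)\theta f(a)$. For $p=0$, the claim follows from $f(a)\le h(a)$. For $p\ge1$, it follows because~\eqref{eq:facts} gives
\[
(1+p)\,h(a+p)\le\frac{\gamma\lambda^{-a}}{a+1}=\gamma\big(h(a)-f(a)\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:share}
If all members of $S$ are deep and $w\in l_1$, then every deviation by $S$ satisfies $g_\nu(H'-w)\le\gamma\,g_S(H-w)$.
\end{lemma}
\begin{proof}
All identities are deep, because $s$ invites no member of $S$. A path from $s$ in $H'-w$ can first enter $\nu$ only from an outside vertex that invites a member of $S$, and up to that vertex it is a path of $H-w$. So if $H-w$ contains no member of $S$, both sides are zero. Otherwise let $d$ be the least depth of a member in $H-w$. By the same observation, every identity in $H'-w$ has depth at least $d$.

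Let $U$ be the set of deep agents of depth at most $d$ in $H-w$, and let $m=|U\cap S|\ge1$. These $m$ members have rank $|U|-1$, so $g_S(H-w)\ge m\,q^{|U|-1}/\gamma$.

A shortest path to an agent of $U$ contains no member of $S$ before its endpoint. Hence it survives the deviation, and all of $U$ has depth at most $d$ in $H'-w$. There, the $m$ members in $U$ have rank at least $|U|-1$. The $k$-th of the other identities, in order of depth, has rank at least $|U|-1+k$. Since $\sum_{k\ge1}q^k=\gamma-1$,
\[
g_\nu(H'-w)\le(m+\gamma-1)\frac{q^{|U|-1}}{\gamma}\le\gamma m\,\frac{q^{|U|-1}}{\gamma}.\qedhere
\]
\end{proof}

We compare $H$ and $H'$ by coupling their clocks. Outside agents keep their clocks. The smallest clock in $S$ is exponential with rate $c(S)$, and the smallest clock in $\nu$ is exponential with rate at most $c(S)$. So, independently of the outside clocks, we can couple the two groups so that
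\[
\min_{u\in\nu}X'_u\ \ge\ \min_{i\in S}X_i .
\]
Let $R'$ denote the outcome in $H'$. It suffices to bound $R'_\nu$ in terms of $R_S$ at every outcome of this coupling. We call $S$ \emph{late} at an outcome if $X_i>\tau$ for all $i\in S$.

\begin{lemma}\label{lem:couple}
The following hold at every outcome of the coupling.
\begin{enumerate}
\item[(a)] If all members of $S$ are deep, then $R'_\nu\le\gamma\,\dfrac{\max_{j\in S}\sigma_j}{\min_{j\in S}\sigma_j}\,R_S$.
\item[(b)] If $S$ is late, then $R'_\nu\le\gamma R_S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first layer, the winners and $\tau$ are unchanged. An identity has a clock below $\tau$ only if some member does. Hence $\sigma'_u\le\max_{j\in S}\sigma_j$ for every identity $u$. Now apply Lemma~\ref{lem:share} with $w=w_1$ and $w=w_2$.

(b) If all members are deep, use (a). Otherwise $S$ has $m\ge1$ first-layer members and creates $p\ge0$ first-layer fake identities. The winners in $H$ are outside agents, and every identity has a clock above $\tau$. So the winners and $\tau$ are unchanged, and the deep identities receive at most $2\eta f(a+p)$ in total. Lemma~\ref{lem:floor} gives $R'_\nu\le\gamma m\,\theta h(a)\le\gamma R_S$.
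\end{proof}

\begin{theorem}\label{thm:sp}
RRDM is $\gamma$-Sybil-proof.
\end{theorem}
\begin{proof}
Let $S=\{i\}$. Lemma~\ref{lem:couple} gives $R'_\nu\le\gamma R_i$ unless $i$ is a winner. If $i=w_1$, then $R'_\nu\le1\le\gamma R_i$ by~\eqref{eq:prizes}.

If $i=w_2$, then $w_1$ is still the first winner in $H'$. Suppose that $i$ creates $p$ first-layer fake identities. The choice of $\eta$ gives $\theta+2\eta=\gamma(\theta-\eta)$. By Lemma~\ref{lem:floor} and~\eqref{eq:prizes},
\[
R'_\nu\le(1+p)\,\theta h(a+p)+\theta+2\eta\le\gamma\big(\theta h(a)+\theta-\eta\big)\le\gamma R_i.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
The collusion ratio of RRDM satisfies $\kappa(n)\le(\gamma/\eta)\,n(n+1)\,\rho^{\,n}$.
\end{theorem}
\begin{proof}
Let $H$ have $a$ first-layer agents and $b$ deep agents, where $a+b\le n$. We prove two bounds, both valid at every outcome.

\textbf{Part 1:} $R'_\nu\le(\gamma/\eta)\,a(a+1)\lambda^a R_S$. If $S$ meets $l_1$, this follows from $R_S\ge\theta h(a)$ and $R'_\nu\le1$. Otherwise Lemma~\ref{lem:couple}(a) gives $R'_\nu\le\gamma R_S/f(a)$, which is enough.

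\textbf{Part 2:} $R'_\nu\le(\gamma/\eta)\,q^{-b}R_S$. If $S$ is late, use Lemma~\ref{lem:couple}(b). Otherwise it suffices to show $R_S\ge\eta q^b/\gamma$. If $S$ contains a winner, then
\[
R_S\ge\theta-\eta=\frac{3\eta}{\gamma-1}\ge\frac\eta\gamma .
\]
If not, $S$ contains a deep agent $j$ with $\sigma_j=1$. A shortest path to $j$ contains exactly one first-layer agent, so $j$ belongs to $H-w_1$ or to $H-w_2$. Her rank there is less than $b$, and so $R_j\ge\eta q^b/\gamma$.

By~\eqref{eq:facts}, $\min\{\lambda^a,q^{-b}\}\le(\lambda^a)^{\alpha}(q^{-b})^{1-\alpha}=\rho^{\,a+b}$. Taking expectations completes the proof.
\end{proof}

RRDM leaves an agent indifferent about her invitations. To remove this, multiply all rewards by $c(N)/(1+c(N))$. No deviation increases $c(N)$, so Theorems~\ref{thm:ic}--\ref{thm:upper} still hold, and the resulting mechanism is ABB. If the sponsor has at least two children, every reward is positive. An agent then strictly loses by contributing less, or by withholding invitations so that someone becomes unreachable.

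\section{Optimality of RRDM}\label{sec:lower}
We now show that no IC, ABB and $\gamma$-SP mechanism has a base smaller than $\rho$. The first lemma says that a first-layer agent with a very large contribution must be paid well. The next two produce a badly paid first-layer agent, and a neighbor of hers who is badly paid however much she contributes. All three hold for every $\gamma\ge1$.

\begin{lemma}\label{lem:copy}
Consider an ABB and $\gamma$-SP mechanism, a network $H$ and an agent $z\in l_1$. Let $H[u]$ be $H$ with the contribution of $z$ set to $u$. Then $\liminf_{u\to\infty}r_z(H[u])\ge1/\gamma$.
\end{lemma}
\begin{proof}
Fix $m\ge2$. Put $c=c(N\setminus\{z\})$ and $v=(u-(m-1)c)/m$, which is positive for large $u$. In $H[u]$, let $z$ report $v$, keep her invitations, and create $m-1$ disjoint fake copies of the agents of $H[v]$ with their edges. The copies of the first-layer agents use the sponsor's invitation to $z$. This attack uses capacity $v+(m-1)(v+c)=u$.

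The result consists of $m$ copies of $H[v]$ that share only $s$. Its graph does not depend on $u$, so by ABB its total reward tends to $1$. By anonymity, the copies receive equal totals. Hence $\gamma\liminf_u r_z(H[u])\ge(m-1)/m$. Now let $m\to\infty$.
\end{proof}

For positive sequences $\mathbf x=(x_1,\ldots,x_d)$ and $\mathbf y=(y_1,\ldots,y_p)$, define an acyclic network $H(\mathbf x;\mathbf y)$ as follows. It has a path $s\to j_1\to\cdots\to j_d$, on which $j_k$ contributes $x_k$. It also has \emph{sinks} $z_1,\ldots,z_p$, where $z_k$ contributes $y_k$ and invites nobody. Every sink is invited by $s$ and by every path agent.

\begin{lemma}\label{lem:twins}
Consider a $\gamma$-SP mechanism and integers $k\ge2$ and $L\ge0$. There is a sequence $\mathbf y$ of length $1+L(k-1)$ such that, for every $\mathbf x$, the last sink receives at most $(\gamma/k)^L$ in $H(\mathbf x;\mathbf y)$.
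\end{lemma}
\begin{proof}
For $L=0$, take $\mathbf y=(1)$. To pass from $L$ to $L+1$, replace the last entry of $\mathbf y$ by $k$ equal parts. The last sink can produce this network by a parallel Sybil attack, so the $k$ parts receive at most $\gamma(\gamma/k)^L$ together. By anonymity, they receive equal amounts.
\end{proof}

\begin{lemma}\label{lem:path}
Consider an IC and $\gamma$-SP mechanism, a sequence $\mathbf y$, an integer $D\ge0$ and $\varepsilon>0$. There is a sequence $\mathbf x$ of length $D$ such that, for every $u>0$, the last path agent receives at most $q^D+\varepsilon$ in $H(\mathbf x,u;\mathbf y)$.
\end{lemma}
\begin{proof}
Let $A(\mathbf x)$ be the reward of the last path agent in $H(\mathbf x;\mathbf y)$. For a possibly empty sequence $\mathbf x$, define
\[
V(\mathbf x)=\sup\Big\{\sum_{k=1}^m A(\mathbf x,u_1,\ldots,u_k):\ m\ge1,\ u_1,\ldots,u_m>0\Big\}.
\]
In $H(\mathbf x,u_1,\ldots,u_m;\mathbf y)$, the $k$-th of the last $m$ path agents can remove all later path agents by withholding one invitation. By IC, she receives at least $A(\mathbf x,u_1,\ldots,u_k)$. So each sum in the definition of $V$ is at most the total reward of these $m$ agents. In particular, $V\le1$.

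Let $u=u_1+\cdots+u_m$. The last path agent of $H(\mathbf x,u;\mathbf y)$ can play all $m$ agents in a Sybil attack. So the same sum is at most $\gamma A(\mathbf x,u)$. Hence for every $\delta>0$ there is a $u$ with $A(\mathbf x,u)\ge V(\mathbf x)/\gamma-\delta$.

The definition of $V$ also gives $V(\mathbf x)\ge A(\mathbf x,u)+V(\mathbf x,u)$. For this $u$ we therefore have
\[
V(\mathbf x,u)\le qV(\mathbf x)+\delta .
\]
Start from the empty sequence and extend it $D$ times in this way, with $D\delta\le\varepsilon$. The resulting $\mathbf x$ has $V(\mathbf x)\le q^D+\varepsilon$. Finally, $A(\mathbf x,u)\le V(\mathbf x)$ for every $u$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider an IC, ABB and $\gamma$-SP mechanism, and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\gamma>1$, then for every $n\ge2$ there is an acyclic network with $n$ agents and an edge $(j,z)$ such that
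\[
r_j+r_z\le(1+t/\gamma)\,\rho^{-(n-2)}+\varepsilon,
\]
while a transfer from $j$ to $z$ gives $z$ at least $1/\gamma-\varepsilon$. Consequently,
\[
\kappa(n)\ge\frac{\rho^{\,n-2}}{\gamma+t}.
\]
\item[(b)] If $\gamma=1$, there is an acyclic network with three agents and an edge $(j,z)$ such that $r_j+r_z\le\varepsilon$, while a transfer gives $z$ at least $1-\varepsilon$. Consequently, $\kappa(3)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $L=\lfloor\alpha(n-2)/(t-1)\rfloor$ and $D=n-2-L(t-1)$. Then $D\ge(1-\alpha)(n-2)$, and~\eqref{eq:facts} gives
\[
(\gamma/t)^L=\lambda^{-L(t-1)}\le(t/\gamma)\,\rho^{-(n-2)},\qquad q^D\le\rho^{-(n-2)}.
\]
First choose $\mathbf y$ by Lemma~\ref{lem:twins} with $k=t$. Then choose $\mathbf x$ by Lemma~\ref{lem:path}. The network $H(\mathbf x,u;\mathbf y)$ has $(D+1)+(1+L(t-1))=n$ agents. Let $j$ be its last path agent and $z$ its last sink. The stated bound on $r_j+r_z$ holds for every $u>0$.

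For $u>1$, let $j$ transfer $u-1$ to $z$. The result is the fixed network $H(\mathbf x,1;\mathbf y)$ with the contribution of $z$ increased by $u-1$. By Lemma~\ref{lem:copy}, $z$ receives at least $1/\gamma-\varepsilon$ when $u$ is large. Letting $\varepsilon\to0$ gives the bound on $\kappa(n)$.

(b) By Lemma~\ref{lem:copy}, there is an $x$ such that $j_1$ receives at least $1-\varepsilon$ in $H(x;1)$. By IC, she also receives at least $1-\varepsilon$ in $H(x,u;1)$ for every $u$. There, $j=j_2$ and the sink $z$ share at most $\varepsilon$. Transferring $u-1$ produces $H(x,1;u)$, in which $z$ receives at least $1-\varepsilon$ for large $u$, again by Lemma~\ref{lem:copy}.
\end{proof}

For every $\gamma>1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the optimal collusion ratio up to a factor $O(n^2)$. They also show that the optimal base is the same for transfers between two neighbors as for all the deviations of Definition~\ref{def:dev}.

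\section{Discussion}\label{sec:disc}
We now compare these results with PRDM, which has parameters $c_s>0$ and $\beta\in[0,1/2]$. It can be described as follows. Place the layers on consecutive intervals of $[0,\infty)$, where the interval of $l_k$ has length $c(l_k)$. The \emph{weight} of an agent is her contribution times the mean of $\varphi(u)=c_s/(c_s+u)^2$ over the interval of her layer. Each deep agent passes a fraction $\beta$ of her weight to her parents in the preceding layer, in proportion to their contributions. All other weight is kept.

PRDM has $\kappa(3)=\infty$. In $H(x,u;1)$, agents $j_2$ and $z_1$ share at most $(c_s+1)/(c_s+x+1)$. After a transfer of $u-1$, the sink receives $u/(c_s+x+u)$. On the other hand, PRDM offers a guarantee that we do not claim for RRDM.

\begin{definition}
A mechanism has \textbf{referral share} $\beta$ if there is a continuous nondecreasing function $\Lambda$ on $[0,\infty)$, with $\Lambda(0)=0$ and $\sup\Lambda=\beta$, such that the following holds. Whenever an agent in a network of total contribution $C$ invites a new agent who contributes $x$ and has no other edges, her reward rises by at least $\Lambda(C+x)-\Lambda(C)$.
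\end{definition}

For this guarantee, the Sybil ratio of PRDM cannot be improved. The same threshold appears in~\cite{nath} as a sufficient condition for geometric rewards on a winning path.

\begin{proposition}
If a $\gamma$-SP mechanism has referral share $\beta>0$, then $\gamma(1-\beta)\ge1$.
\end{proposition}
\begin{proof}
Consider networks that are paths. Write $x$ for the contribution of the last agent and $C$ for the total before her. Let $\omega\ge0$ be the infimum of her reward divided by $\Lambda(C+x)-\Lambda(C)$, over all paths where this difference is positive.

She can keep $\varepsilon$ and invite a fake child who contributes $x-\varepsilon$. This yields at least $(1+\omega)(\Lambda(C+x)-\Lambda(C+\varepsilon))$. Letting $\varepsilon\to0$ and taking the infimum gives $\gamma\omega\ge1+\omega$.

The path with contributions $(\varepsilon,x)$ costs at least $(1+\omega)(\Lambda(\varepsilon+x)-\Lambda(\varepsilon))$. So $(1+\omega)\beta\le1$, and $1/\gamma\le\omega/(1+\omega)\le1-\beta$.
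\end{proof}

\begin{proposition}
PRDM has referral share $\beta$. It is $\frac1{1-\beta}$-SP against all single-agent deviations of Definition~\ref{def:dev}, with no assumption on the capacities.
\end{proposition}
\begin{proof}
Fix $i\in l_k$. Let $c=c_i$ and $x=c(l_k)-c$, and let $T$ be the total contribution of the earlier layers. Divide each deep agent's contribution among her parents in the preceding layer, in proportion to their contributions, and say that each parent \emph{owns} her part. Let $m$ be the amount that $i$ owns, and let $y=c(l_{k+1})-m$. Let $W$ be the weight of $i$ and $Q$ the weight of what she owns. Then $r_i\ge(1-\beta)W+\beta Q$.

\textbf{Part 1:} the referral share. With $P=c_s+T+c+x$, we have $Q=c_s m/(P(P+m+y))$. A new child only increases $m$, and
\[
\frac{\partial Q}{\partial m}\ge\frac{c_s}{(P+m+y)^2}\ge\varphi(c(N)).
\]
So $\Lambda(C)=\beta C/(c_s+C)$ satisfies the definition.

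\textbf{Part 2:} Sybil attacks. After an attack, let $W'$ be the weight of the identities and $Q'$ the weight of the outside contributions that they own. The attack yields at most $W'+\beta Q'$. We show that $W'\le W$ and $W'+Q'\le W+Q$. These give
\[
W'+\beta Q'=(1-\beta)W'+\beta(W'+Q')\le W+\beta Q\le\frac{r_i}{1-\beta}.
\]

Color red the contributions of the attacker's identities and the outside contributions they own. Spread the red amount of each layer uniformly over its interval. The attack changes neither the earlier layers nor the outside agents of $l_k$. The identities in $l_k$ hold $c-\delta$ for some $\delta\ge0$.

Only outside agents formerly in $l_{k+1}$ can be owned by identities. Those with an outside parent in $l_k$ stay in $l_{k+1}$, and their red fraction does not increase. The others were entirely red already. So after the attack the red total is at most $c+m$. Moreover, $l_{k+1}$ has a red amount of at most $m+\delta$ and a non-red amount of at least $y$.

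Let $U(v)$ and $U'(v)$ be $v$ minus the red amount in $[T,T+v]$, before and after the attack.
\begin{itemize}
\item For $v\le c+x$, we have $U'(v)\ge\min\{x,\frac{vx}{c+x-\delta}\}\ge\frac{vx}{c+x}=U(v)$.
\item For $v=c+x+u$ with $0<u\le m+y$, we have $U'(v)\ge x+\min\{y,\frac{(u+\delta)y}{m+y+\delta}\}\ge x+\frac{uy}{m+y}=U(v)$.
\item For larger $v$, we have $U'(v)\ge v-c-m=U(v)$.
\end{itemize}
Thus no initial interval gains red amount. Since $\varphi$ decreases to zero, integration by parts gives $W'+Q'\le W+Q$. If only the identities are colored, the first item and the bound $U'(v)\ge v-c$ give $W'\le W$ in the same way.
\end{proof}

\section{Conclusion}\label{sec:concl}
For anonymous IC and ABB mechanisms on directed networks, a Sybil ratio $\gamma>1$ forces a collusion ratio $\Omega(\rho^n)$, and RRDM attains $O(n^2\rho^n)$. Exact Sybil-proofness allows no finite collusion ratio once there are three agents.

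We leave open whether the factor $n^2$ can be removed. We also do not know whether the base must rise if a positive referral share is required, or if colluders may refuse outside invitations. Finally, the lower bound uses one-way edges, agents with several inviters, and contributions of very different sizes. Better trade-offs may be possible when any of these is excluded.

\end{document}
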